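# A Short Convergence Proof for the Fast Dual Gradient Method with Double Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider separable convex problems over compact convex sets with linear coupling equalities, given nonnegative prox-functions and a bound $\Lambda$ on a Lagrange multiplier. Li et al. (2016) proved that the fast gradient method on the doubly smoothed dual, with exactly solved subproblems, gives objective error at most $5\epsilon$ and infeasibility at most $\epsilon/\Lambda$ after $\mathcal O((1/\epsilon)\ln(1/\epsilon))$ iterations. We give a short, self-contained proof. One two-sided inequality, valid at every dual point, controls both primal errors, so the proof needs neither the minimizer of the smoothed dual nor a bound on the dual iterates. For the same algorithm and parameters, it gives objective error at most $\epsilon$ and Euclidean infeasibility at most $\epsilon/\Lambda$, with a smaller iteration threshold.

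**Key words:** *convex optimization, dual decomposition, double smoothing, fast gradient method, primal recovery.*

**Mathematics Subject Classification:** *90C25, 90C06, 90C46.*

## 1 Introduction

Dual decomposition is a standard approach to problems of the form

$$
\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i,\ i=1,\dots,N, \tag{1.1}
$$

where $g_i$ is convex, $X_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. The dual function splits into $N$ independent subproblems, but it need not be differentiable.

Necoara and Suykens [9] applied Nesterov's smoothing [11] to this dual. Devolder, Glineur and Nesterov [5] added a second, quadratic regularization, which allows a primal solution to be recovered from the last dual iterate. Related analyses appear in [3, 8, 13]. Li, Wu, Wu, Long, Wang, Lee and Jung [7] developed the method for (1.1), and their main result is [7, Theorem 4.5].

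The proof in [7] follows [5]. It imports the smoothing lemma and the rate of the fast gradient method. It then introduces the minimizer of the smoothed dual and estimates its norm, its distance to the iterates, and the norm of the iterates. From these it derives a bound on the dual gap and a bound on the dual gradient, each with its own iteration threshold, and combines the two.

The shortest earlier recovery argument known to us is that of Gasnikov, Gasnikova, Nesterov and Chernov [6, Lemmas 1 and 3–5] for the entropy objective. It was extended to strongly convex objectives in [1]. In [6] the upper bound on the objective is obtained directly from the regularized gradient, and we use this idea. Feasibility, however, is still obtained there by bounding the iterates through the regularized minimizer.

In this paper we remove that whole chain of estimates. The upper bound on the objective error contains a *negative quadratic* term in the constraint residual. The Lagrange multiplier gives a *linear* lower bound on the same error. Comparing the two bounds the residual, and hence the error as well (Proposition 4.2). A comparison of this kind is known for quadratically penalized objectives; see Tran-Dinh, Fercoq and Cevher [12, Lemma 1]. Our contribution is to apply it to the subproblem solution at an arbitrary dual point, where it replaces the estimates above.

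The other two ingredients, Lemma 3.1 and Proposition 4.1, are known. We include short proofs of both, so that no smoothing or convergence theorem is imported.

Section 2 states the assumptions and Section 3 describes the method. Section 4 proves the main theorem and treats strongly convex objectives. Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A function $f$ is $\sigma$-strongly convex on a convex set if, for all $x,y$ in that set and all $s\in[0,1]$,

$$
f((1-s)y+sx)\le(1-s)f(y)+sf(x)-\frac{\sigma}{2}s(1-s)\|x-y\|^2. \tag{2.1}
$$

If $y$ minimizes $f$ on the set, the left side is at least $f(y)$. Dividing by $s$ and letting $s\downarrow0$ then gives

$$
f(x)\ge f(y)+\frac\sigma2\|x-y\|^2. \tag{2.2}
$$

Put $X=\prod_iX_i$.

**Assumption 2.1.** Each $g_i$ is proper, lower semicontinuous and convex. Problem (1.1) has a solution $x^*$ with finite value $g^*$. There is a multiplier $\lambda^*$ such that

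$$
g^*\le g(x)+\langle\lambda^*,Ax-b\rangle\qquad\text{for all }x\in X, \tag{2.3}
$$

and a number $\Lambda>0$ with $\|\lambda^*\|\le\Lambda$ is given.

Inequality (2.3) expresses strong duality with dual attainment. In [7] it comes from Slater's condition, and the bound $\Lambda$ is assumed in [7, (4.1)].

**Assumption 2.2.** Each $X_i$ has a prox-function $p_i$ that is continuous, nonnegative and $\sigma_i$-strongly convex on $X_i$, with $\sigma_i>0$. We put $p(x)=\sum_ip_i(x_i)$ and assume $D:=\max_Xp>0$.

Nonnegativity is the usual normalization of a prox-function. It is implicit in [7], where inequality (3.4) requires it, and it cannot be omitted (Remark 4.5).

The negative of the dual function is

$$
\phi(\lambda)=\max_{x\in X}\{-g(x)-\langle\lambda,Ax-b\rangle\}.
$$

Thus $\phi(0)=-\min_Xg$. By (2.3) and $Ax^*=b$, we also have $\phi(\lambda^*)=-g^*$.

## 3 Smoothing and Fast Dual Gradient Method

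For parameters $u,v>0$, define

$$
\phi_u(\lambda)=\max_{x\in X}\{-g(x)-up(x)-\langle\lambda,Ax-b\rangle\},\qquad F(\lambda)=\phi_u(\lambda)+\frac v2\|\lambda\|^2. \tag{3.1}
$$

The maximum is attained at a unique point $x(\lambda)$, whose $N$ blocks can be computed independently. Set

$$
r(\lambda)=Ax(\lambda)-b,\qquad L_u=\sum_{i=1}^N\frac{\|A_i\|^2}{u\sigma_i},\qquad L=L_u+v,\qquad\theta=\sqrt{v/L}\in(0,1].
$$

The function $\phi_u$ is a maximum of affine functions, so $F$ is $v$-strongly convex. In [7], $F$ and $L$ are denoted by $\phi_{u,v}$ and $L_{u,v}$.

The next lemma combines Nesterov's smoothing estimate [11] with the standard inequality for a gradient step [2, Chapter 10].

**Lemma 3.1.** *The function $F$ is differentiable, with $\nabla F(\mu)=v\mu-r(\mu)$. For all $\mu,w\in\mathbb R^m$, the point $\mu^+=\mu-\nabla F(\mu)/L$ satisfies*

$$
F(\mu^+)+\frac L2\|w-\mu^+\|^2\le F(w)+\frac{L-v}2\|w-\mu\|^2. \tag{3.2}
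$$

*Proof.* Let $h(x)=g(x)+up(x)+\langle\mu,Ax-b\rangle$, $\bar x=x(\mu)$ and $d=w-\mu$. By (3.1),

$$
R(w):=\phi_u(w)-\phi_u(\mu)+\langle r(\mu),d\rangle=\max_{x\in X}\{h(\bar x)-h(x)-\langle d,A(x-\bar x)\rangle\}.
$$

Taking $x=\bar x$ shows that $R(w)\ge0$. Applying (2.2) to each block of $h$ gives

$$
R(w)\le\sum_{i=1}^N\max_{t\ge0}\Big\{\|A_i\|\,\|d\|\,t-\frac{u\sigma_i}2t^2\Big\}=\frac{L_u}2\|d\|^2.
$$

These two bounds prove the gradient formula. They also show that $F\le Q\le F+\frac{L_u}2\|\cdot-\mu\|^2$, where

$$
Q(w)=\phi_u(\mu)-\langle r(\mu),w-\mu\rangle+\frac{L_u}2\|w-\mu\|^2+\frac v2\|w\|^2.
$$

The quadratic $Q$ has Hessian $LI$ and minimizer $\mu^+$. So the left side of (3.2) is at most $Q(\mu^+)+\frac L2\|w-\mu^+\|^2=Q(w)$, which is at most the right side. □

The method of [7] is Nesterov's constant-momentum scheme [10, Section 2.2] applied to $F$.

**Algorithm 1.** Start from $\lambda^0=\mu^0=0$. For $k\ge0$, set

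$$
\lambda^{k+1}=\mu^k-\frac1L\nabla F(\mu^k),\qquad\mu^{k+1}=\lambda^{k+1}+\frac{1-\theta}{1+\theta}(\lambda^{k+1}-\lambda^k).
$$

The primal output at iteration $k$ is $x^k=x(\lambda^k)$.

## 4 Convergence Analysis

Throughout this section,

$$
\Delta=g^*-\min_Xg+uD=\phi(0)-\phi(\lambda^*)+uD\ge0.
$$

### 4.1 The main theorem

We first show that $\nabla F(\lambda^k)$ becomes small. This is the usual potential argument for the fast gradient method (see [2, Theorem 10.42] and [4]), run with an arbitrary comparison point.

**Proposition 4.1.** *For all $k\ge0$ and all $z\in\mathbb R^m$,*

$$
F(\lambda^k)-F(z)\le\Delta e^{-k\theta}\qquad\text{and}\qquad\|\nabla F(\lambda^k)\|^2\le2L\Delta e^{-k\theta}. \tag{4.1}
$$

*Proof.* Put $\lambda^{-1}=0$, $z^k=\lambda^{k-1}+(\lambda^k-\lambda^{k-1})/\theta$ and $y^k=(z^k+\theta\lambda^k)/(1+\theta)$. Then

$$
\lambda^{k+1}=(1-\theta)\lambda^k+\theta z^{k+1},\qquad\mu^k=(1-\theta)\lambda^k+\theta y^k.
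$$

The second identity holds because both sides, multiplied by $1+\theta$, equal $2\lambda^k-(1-\theta)\lambda^{k-1}$.

Apply (3.2) with $\mu=\mu^k$ and $w=(1-\theta)\lambda^k+\theta z$. Since $L\theta^2=v$,

$$
F(\lambda^{k+1})+\frac v2\|z^{k+1}-z\|^2\le F(w)+\frac v2(1-\theta^2)\|y^k-z\|^2.
$$

Strong convexity of $F$ and convexity of $\|\cdot\|^2$ bound the two terms on the right:

$$
\begin{aligned}
F(w)&\le(1-\theta)F(\lambda^k)+\theta F(z)-\frac v2\theta(1-\theta)\|\lambda^k-z\|^2,\\
\frac v2(1-\theta^2)\|y^k-z\|^2&\le\frac v2(1-\theta)\|z^k-z\|^2+\frac v2\theta(1-\theta)\|\lambda^k-z\|^2.
\end{aligned}
$$

The last terms cancel on adding. Hence $V_k=F(\lambda^k)-F(z)+\frac v2\|z^k-z\|^2$ satisfies $V_{k+1}\le(1-\theta)V_k$.

We have $\phi_u(0)\le-\min_Xg$ because $p\ge0$, and $\phi_u(z)\ge-g^*-uD$ by taking $x=x^*$ in (3.1). Therefore $V_0=\phi_u(0)-\phi_u(z)\le\Delta$, and $V_k\le(1-\theta)^k\Delta$ gives the first inequality.

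Finally, (3.2) with $w=\mu=\lambda^k$ gives $\|\nabla F(\lambda^k)\|^2/(2L)\le F(\lambda^k)-F((\lambda^k)^+)$. The second inequality thus follows from the first with $z=(\lambda^k)^+$. □

The next estimate is the key step. It does not involve the algorithm.

**Proposition 4.2.** *For any $\lambda\in\mathbb R^m$, write $x=x(\lambda)$ and $r=Ax-b$. Then*

$$
-\Lambda\|r\|\ \le\ g(x)-g^*\ \le\ uD+\frac{\|\nabla F(\lambda)\|\,\|r\|-\|r\|^2}{v}. \tag{4.2}
$$

*Proof.* The left inequality follows from (2.3) and the Cauchy–Schwarz inequality. For the right one, compare the maximizer $x$ in (3.1) with $x^*$:

$$
g(x)+up(x)+\langle\lambda,r\rangle\le g^*+up(x^*).
$$

Hence $g(x)-g^*\le uD-\langle\lambda,r\rangle$. Substitute $\lambda=(r+\nabla F(\lambda))/v$ and use Cauchy–Schwarz again. □

For a target accuracy $\epsilon>0$, the parameters chosen in [7, (4.10)] are

$$
u=\frac\epsilon{3D},\qquad v=\frac{2\epsilon}{3\Lambda^2}. \tag{4.3}
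$$

Theorem 4.5 of [7] asserts that $|g(x^k)-g^*|\le5\epsilon$ and $\|Ax^k-b\|_\infty\le\epsilon/\Lambda$ for all $k\ge\max\{k_1,k_2\}$. In our notation, the thresholds [7, (4.12) and (4.17)] are

$$
k_1=\frac2\theta\ln\frac{3(2+\sqrt2)\Delta}\epsilon,\qquad k_2=\frac2\theta\ln\frac{3\Lambda(\sqrt L+\sqrt v)\sqrt{2\Delta}}{(3-2\sqrt2)\epsilon}.
$$

The following theorem contains that statement, since $\|\cdot\|_\infty\le\|\cdot\|$.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, let $\epsilon>0$, and run Algorithm 1 with the parameters (4.3). For every*

$$
k\ge K:=\frac2\theta\ln\frac{9\Lambda\sqrt{2L\Delta}}\epsilon,
$$

*we have*

$$
-\epsilon\le g(x^k)-g^*\le\frac\epsilon2\qquad\text{and}\qquad\|Ax^k-b\|\le\frac\epsilon\Lambda. \tag{4.4}
$$

*Moreover, $K<k_2$, and $K=\mathcal O(\frac1\epsilon\ln\frac1\epsilon)$ as $\epsilon\to0$.*

*Proof.* For $k\ge K$, (4.1) gives $\|\nabla F(\lambda^k)\|\le\epsilon/(9\Lambda)$. Put $t=\Lambda\|Ax^k-b\|/\epsilon$. Dividing (4.2) by $\epsilon$ and using (4.3), we obtain

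$$
-t\ \le\ \frac{g(x^k)-g^*}\epsilon\ \le\ \frac13+\frac t6-\frac{3t^2}2. \tag{4.5}
$$

The outer terms give $(9t+2)(t-1)\le0$, so $t\le1$. The middle term therefore lies between $-1$ and $\frac13+\frac16=\frac12$. This proves (4.4).

The inequality $K<k_2$ holds because $3-2\sqrt2<1/3$. For the order of $K$, let $E=D\sum_i\|A_i\|^2/\sigma_i$. Then $L=3E/\epsilon+v$ and $\theta^{-2}=1+9\Lambda^2E/(2\epsilon^2)$, while $\Delta$ stays bounded as $\epsilon\to0$. □

This completes the proof of the main result. Since $\nabla\phi_u=-r$, it also proves the gradient bound [7, Theorem 4.4]. The dual estimate [7, Theorem 4.3] was not needed, but it follows at once.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, $\phi(\lambda^k)-\phi(\lambda^*)\le\epsilon$ for all $k\ge\theta^{-1}\ln(3\Delta/\epsilon)$, and in particular for all $k\ge k_1$.*

*Proof.* From $0\le p\le D$ we get $\phi_u\le\phi\le\phi_u+uD$. By (4.1) with $z=\lambda^*$,

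$$
\phi(\lambda^k)\le F(\lambda^k)+uD\le\phi(\lambda^*)+\frac v2\Lambda^2+\Delta e^{-k\theta}+uD.
$$

Each of the last three terms is at most $\epsilon/3$. Since $3\Delta\ge\epsilon$, the stated threshold is at most $k_1$. □

**Remark 4.5.** (1) The derivation of (4.4) used only $\|\nabla F(\lambda)\|\le\epsilon/(9\Lambda)$. Under (4.3), this inequality is therefore a valid stopping test for $x(\lambda)$ at any dual point. It can be checked at $\mu^k$, where Algorithm 1 already computes $x(\mu^k)$ and $\nabla F(\mu^k)$.

(2) The normalization $p\ge0$ is necessary for [7, Theorem 4.5] itself. Take $X=[0,1]$, $g(x)=x$, $A=0$, $b=0$, $p(x)=x^2/2-x+1/100$ and $\epsilon=1/10$. Then $D=1/100$ and $u=10/3$, so $g(x^k)-g^*=7/10>5\epsilon$ for every $k$.

### 4.2 Strongly convex objectives

The same argument gives the improved rate of [7, Section 4.2].

**Theorem 4.6.** *Let Assumption 2.1 hold, and let each $g_i$ be $\tau_i$-strongly convex on $X_i$, with $\tau_i>0$. Run Algorithm 1 with $u=0$, $v=\epsilon/\Lambda^2$ and $L=v+\sum_i\|A_i\|^2/\tau_i$, where $\epsilon>0$. If $2L\Delta e^{-k\theta}\le\epsilon^2/\Lambda^2$, then*

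$$
-2\epsilon\le g(x^k)-g^*\le\frac\epsilon4\qquad\text{and}\qquad\|Ax^k-b\|\le\frac{2\epsilon}\Lambda.
$$

*The condition on $k$ holds after $\mathcal O(\frac1{\sqrt\epsilon}\ln\frac1\epsilon)$ iterations.*

*Proof.* The hypothesis $u>0$ served only to make $g_i+up_i$ strongly convex with modulus $u\sigma_i$. So Lemma 3.1 and Propositions 4.1 and 4.2 hold with $u=0$ and with $\tau_i$ in place of $u\sigma_i$.

Now (4.1) gives $\|\nabla F(\lambda^k)\|\le\epsilon/\Lambda$. With $t$ as before, (4.2) becomes

$$
-t\le\frac{g(x^k)-g^*}\epsilon\le t-t^2.
$$

Hence $t\le2$, and the middle term lies in $[-2,1/4]$. Finally, $1/\theta=\mathcal O(1/\sqrt\epsilon)$, while $L$ and $\Delta$ stay bounded as $\epsilon\to0$. □

## 5 Conclusions

Under Assumptions 2.1 and 2.2, the main theorem of [7] reduces to two facts: the fast gradient method makes $\nabla F$ small, and (4.2) turns a small gradient into both primal guarantees. The second fact needs only two comparisons with an optimal primal–dual pair and a quadratic inequality in one variable. It replaces the estimates on the regularized minimizer, the dual iterates and the dual gap. With the algorithm and its parameters unchanged, it also lowers the objective error from $5\epsilon$ to $\epsilon$ and requires no more iterations.

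## References

[1] A. Anikin, A. Gasnikov, P. Dvurechensky, A. Tyurin and A. Chernov, Dual approaches to the minimization of strongly convex functionals with a simple structure under affine constraints, *Comput. Math. Math. Phys.* 57 (2017); arXiv:1602.01686.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] R.I. Boţ and C. Hendrich, A double smoothing technique for solving unconstrained nondifferentiable convex optimization problems, *Comput. Optim. Appl.* 54 (2013) 239–262.

[4] A. Chambolle and T. Pock, An introduction to continuous optimization for imaging, *Acta Numer.* 25 (2016) 161–319.

[5] O. Devolder, F. Glineur and Y. Nesterov, Double smoothing technique for large-scale linearly constrained convex optimization, *SIAM J. Optim.* 22 (2012) 702–727.

[6] A. Gasnikov, E. Gasnikova, Y. Nesterov and A. Chernov, Efficient numerical methods for entropy-linear programming problems, *Comput. Math. Math. Phys.* 56 (2016); arXiv:1410.7719 (lemma numbers refer to this version).

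[7] J. Li, Z. Wu, C. Wu, Q. Long, X. Wang, J.-M. Lee and K.-H. Jung, A fast dual gradient method for separable convex optimization via smoothing, *Pac. J. Optim.* 12 (2016) 289–305.

[8] I. Necoara and A. Patrascu, Iteration complexity analysis of dual first-order methods for conic convex programming, *Optim. Methods Softw.* 31 (2016); arXiv:1409.1462.

[9] I. Necoara and J. Suykens, Application of a smoothing technique to decomposition in convex optimization, *IEEE Trans. Autom. Control* 53 (2008) 2674–2679.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[11] Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005) 127–152.

[12] Q. Tran-Dinh, O. Fercoq and V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, *SIAM J. Optim.* 28 (2018); arXiv:1507.06243.

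[13] C.A. Uribe, S. Lee, A. Gasnikov and A. Nedić, A dual approach for optimal algorithms in distributed optimization over networks, arXiv:1809.00710.
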